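# Asymptotic Marginal Likelihood and the Limit of System Identification for High-Dimensional Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**SUMMARY** How many hidden states of a linear dynamical system can be detected when the number $p$ of outputs is proportional to the sample size $n$, and does the marginal likelihood find them? This paper answers both questions for Gaussian systems with unit observation noise, an orthonormal output matrix and nondegenerate process noise, for all but finitely many limits of $p/n$. The data are $n$ sequences of a fixed length at least three, or one stationary sequence of length $n$. Every such system has an explicit *visible part*, of dimension $r$, which can contain states of arbitrarily small variance. For a uniformly random output matrix, no test reliably detects the other states. The visible part is estimated at rate $n^{-1/2}$ in polynomial time, given rough bounds on the system. For a Gaussian prior on the output matrix, a regular compactly supported prior on the dynamics, and sequences of length at least $q+3$, the log marginal likelihood with $q\ge r$ states falls below that with $r$ states by $\frac14(q-r)(2r+\iota)\ln n+O_p(1)$. Here $\iota=1$ if the initial state is a parameter, and $\iota=0$ otherwise. With $q<r$ states, the loss is at least linear in $n$.

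***key words:*** *Bayesian learning, system identification, singular models, high-dimensional time series, contiguity*

## 1. Introduction

Linear dynamical systems (LDS) explain many observed series by a few hidden states. The first task of system identification is to find the number of these states, and the marginal likelihood is the Bayesian criterion for it.

A model with redundant states is singular, so its marginal likelihood is governed by a learning coefficient and not by the number of parameters [1]. Naito and Yamazaki [2] bounded this coefficient for LDS when the true model is white noise. They pointed out that order selection needs a true model with hidden states, and left that case open. Their analysis fixes the number $p$ of outputs, as does recent work on static latent models [3]. In neural recordings and economic panels, however, $p$ is comparable to the sample size $n$. The output matrix then cannot be estimated consistently, and it is not even clear which order a criterion ought to select.

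For static models, this regime is well understood. A factor produces an outlying sample eigenvalue only if its variance exceeds $\sqrt{p/n}$ [4], [5], and weaker factors give a model contiguous to noise [6]. For dynamic models, Li, Wang and Yao [7] and Tieplova and Loubaton [8] found the transitions of particular statistics built from autocovariances and canonical correlations. When the latent covariance structure is known, related models have formulas for the leading term of the mutual information [9], recovery conditions for message passing [10], and optimal rank-one spectral methods [11]. An operator of the same form as our Eq. (6) appears in [10]. These results do not determine which orders and dynamics can be identified by arbitrary methods, and they do not reach the terms of order $\ln n$ that decide Bayesian order selection.

The present paper solves these two problems in the proportional regime, under the assumptions of Sect. 3.1. We split the state space into dynamically independent components and use them to define a visible part. We prove that exactly this part can be identified. We then obtain the Bayes factors between all model sizes up to bounded factors. They show that the marginal likelihood selects the visible dimension whenever it is positive or the initial state is a parameter.

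Several tools are borrowed: the truncated second moment method [12], Talagrand's lower-tail argument [13], a quadratic form in the spirit of the Bethe Hessian [14], products of independent covariance estimates [15], and realization from Hankel matrices [16], [17].

Section 2 recalls the Bayesian tools. Section 3 formulates the model and states the theorems, and Sect. 4 proves them. Sections 5 and 6 give discussions and conclusions.

## 2. Bayesian Learning with a Growing Number of Outputs

This section describes the tools that replace the zeta function.

Let $X$ be the whole training data. For laws $P_\theta$ with positive densities $p_\theta$ and a prior $\pi$, the marginal likelihood is

$$Z(X)=\int p_\theta(X)\,\pi(d\theta).\tag{1}$$

For a model of fixed dimension and a true law $P_0$, singular learning theory [1] gives

$$-\ln Z(X)+\ln p_0(X)=\lambda\ln n-(m-1)\ln\ln n+O_p(1).\tag{2}$$

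The remainder is not uniform in the dimension. We therefore use tests and prior mass, as in [18]. For every event $\mathcal A$,

$$E_0\big[1_{\mathcal A}\,Z/p_0\big]=\int P_\theta(\mathcal A)\,\pi(d\theta).\tag{3}$$

If $\mathrm{KL}(P_0\|P_\theta)\le K$ on a set $\mathcal C$, then $E_0|\ln(p_\theta/p_0)|\le K+2$ there. Jensen's inequality gives, under $P_0$,

$$\ln\int_{\mathcal C}\frac{p_\theta}{p_0}\,\pi(d\theta)\ge\ln\pi(\mathcal C)-O_p(1).\tag{4}$$

A sequence of laws $P_n$ is *contiguous* to $P_n'$ if $P_n'(\mathcal A_n)\to0$ implies $P_n(\mathcal A_n)\to0$. Every $O_p$ bound under $P_n'$ then holds under $P_n$. A bounded $\mathrm{KL}(P_n\|P_n')$ is sufficient. Mutually contiguous laws have a log likelihood ratio of order $O_p(1)$, and no test separates them with both errors tending to zero.

We write "whp" for "with probability tending to one". The norm $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{op}$ is the operator norm. The positive constants $c$ and $K$ may change from line to line.

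## 3. Analysis of the Identifiable Structure

This section first defines the visible part of a system and then states the theorems.

### 3.1 Formulation of Linear Dynamical Systems

As in [2], the hidden state $z_t\in\mathbf R^q$ and the output $x_t\in\mathbf R^p$ obey

$$z_{t+1}=Az_t+Dw_t,\qquad x_t=Cz_t+v_t,\tag{5}$$

where $D$ is $q\times q$ and all $w_t,v_t$ are independent standard normal vectors. We treat three sampling schemes.

- **S1:** $n$ independent sequences of fixed length $T\ge3$, with the initial state $z_1$ as a parameter.
- **S2:** the same, with $z_1=0$.
- **S3:** one stationary sequence of length $n$, where the spectral radius satisfies $\rho(A)<1$.

Put $\xi=z_1$ and $\iota=1$ in S1, and $\xi=0$ and $\iota=0$ otherwise. Throughout, the state dimensions are fixed and $p/n\to\gamma\in(0,\infty)$.

If $C^\top C$ is a fixed positive definite matrix, a change of state coordinates makes it $I$. In such coordinates, we call $\theta=(A,Q,\xi)$ with $Q=DD^\top$ a *system*. An orthogonal matrix $O$ gives the *equivalent* system $O\theta=(OAO^\top,OQO^\top,O\xi)$. Let $P_\theta$, with density $p_\theta$, be the law of $X$ when $C$ is uniform among matrices with orthonormal columns. Then $P_{O\theta}=P_\theta$. The system of dimension zero is white noise.

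A subspace $E$ of the state space is *invariant* if $A$, $A^\top$ and $Q$ preserve it. Then $E^\perp$ is also invariant, and the projections of $z_t$ on $E$ and $E^\perp$ are independent LDS. A minimal nonzero invariant subspace is a *component*.

Let $\Gamma_{tu}=\mathrm{Cov}(z_t,z_u)$, and define a linear map on square matrices by

$$\mathcal K(R)=\sum_{t,u=1}^T\Gamma_{tu}R\,\Gamma_{tu}^\top\ \ \text{(S1, S2)},\qquad \mathcal K(R)=\sum_{t\in\mathbf Z}\Gamma_{t0}R\,\Gamma_{t0}^\top\ \ \text{(S3)}.\tag{6}$$

The *strength* $\kappa(E)$ is the operator norm of this map, with respect to $\|\cdot\|$, for the system restricted to $E$.

**Definition 1:** The *visible subspace* is the smallest invariant subspace that contains $\xi$ and all components with $\kappa(E)>\gamma$. The restriction of the system to it is the *visible part*.

**Assumption 1:** The true model has $C^{*\top}C^*=I$ and a system $\theta^*$ of dimension $q^*$ with $Q^*\succ0$. No component has strength exactly $\gamma$.

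By Lemma 1 below, the last condition excludes at most $q^*$ values of $\gamma$. We denote the visible part of $\theta^*$ by $\theta_0=(A_0,Q_0,\xi_0)$ and its dimension by $r$. Its number of essential parameters is

$$d_0=r^2+\frac{r(r+1)}2+\iota r-o_0,\tag{7}$$

where $o_0$ is the dimension of the orbit $\{O\theta_0\}$. If $Q_0$ has distinct eigenvalues, then $d_0=r(r+1+\iota)$.

Let $Z_q(X)$ be the marginal likelihood of the learning model (5) with $q$ states.

**Assumption 2:** Under the prior, the entries of $C$ are independent $\mathcal N(0,1/p)$. Independently, $(A,D)$, together with $\xi$ in S1, has a fixed bounded density with compact support. In S3, the support lies in $\{\rho(A)<1\}$. If $q\ge r$, the density is bounded away from zero near $(A_0\oplus0,D_0\oplus0,\xi_0\oplus0)$ for some $D_0$ with $D_0D_0^\top=Q_0$.

### 3.2 The Main Results

The first theorem limits every method of identification.

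**Theorem 1:** Under Assumption 1, $P_{\theta^*}$ and $P_{\theta_0}$ are mutually contiguous.

The second shows that this limit is attained. For an integer $b\ge2$, let $\Theta_b$ be the class of systems of dimension at most $b$ with $Q\succ0$, $\|A\|,\|Q\|\le b$, and $|\kappa(E)-\gamma|\ge1/b$ for every component. In S3, we also require $\rho(A)\le1-1/b$. Every system satisfying Assumption 1 belongs to some $\Theta_b$.

**Theorem 2:** For each sampling scheme, $\gamma$ and $b$, there is a randomized estimator $(\hat r,\hat\theta)$ with the following property. For every $\theta^*\in\Theta_b$ and every sequence of $C^*$ with orthonormal columns, $\hat r=r$ whp and

$$\min_O\|\hat\theta-O\theta_0\|=O_p(n^{-1/2}).\tag{8}$$

The estimator uses a bounded number of products and spectral decompositions of matrices of size $O(n)$.

The third gives the asymptotic form of the marginal likelihood.

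**Theorem 3:** Let Assumptions 1 and 2 hold, and let $T\ge q+3$ in S1 and S2. If $q\ge r$, then

$$-\ln Z_q(X)+\ln p_{\theta^*}(X)=\lambda\ln n+O_p(1),\tag{9}$$

$$\lambda=\frac{d_0}2+\frac{(q-r)(2r+\iota)}4.\tag{10}$$

If $q<r$, the left side of Eq. (9) is at least $cn$ whp.

The term $\ln p_{\theta^*}$ does not depend on $q$, so it cancels in every Bayes factor.

**Corollary 1:** Consider systems satisfying Assumption 1.

(a) If two systems have equivalent visible parts, their laws $P_\theta$ are mutually contiguous. Otherwise, the total variation distance between the laws tends to one.

(b) Let the conditions of Theorem 3 hold for $0\le q\le\bar q$, where $\bar q\ge r$. If $r\ge1$ or $\iota=1$, the maximizer of $Z_q$ over this range is $r$ whp.

(c) For Lebesgue almost every $(A^*,D^*)$, we have $r=q^*$ if $\xi^*\ne0$ or $\kappa(\mathbf R^{q^*})>\gamma$, and $r=0$ otherwise.

## 4. Proofs of the Results

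Section 4.1 prepares the lemmas. Sections 4.2–4.5 prove the three theorems and the corollary.

### 4.1 Basic Lemmas

Let $\Sigma=Q$ in S1 and S2, and let $\Sigma$ be the stationary covariance in S3. For $h\ge0$, put

$$B_h=A^h\Sigma,\qquad B_{-h}=B_h^\top.\tag{11}$$

Thus $B_h=\Gamma_{2+h,2}$ in S1 and S2, and $B_h=\Gamma_{h0}$ in S3.

**Lemma 1:** (a) The strength $\kappa(E)$ is an eigenvalue of $\mathcal K$ on $E$, with a positive semidefinite eigenvector. For orthogonal invariant subspaces, $\kappa(E\oplus E')=\max\{\kappa(E),\kappa(E')\}$.

(b) Components of different strengths are orthogonal.

(c) If $Q\succ0$, a subspace is invariant if and only if $B_{-1},B_0,B_1$ preserve it.

**Proof:** (a) The map $\mathcal K$ is self-adjoint, so its norm is its spectral radius. It preserves complex positive semidefinite matrices. The spectral radius of such a map is an eigenvalue with a positive semidefinite eigenvector [19], and we take the real part. On $E\oplus E'$, the map acts separately on the four blocks, and a nonzero positive semidefinite matrix has a nonzero diagonal block.

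(b) The orthogonal projection $\Pi:E\to E'$ intertwines $A$, $A^\top$ and $Q$. Hence its range and the eigenspaces of $\Pi^\top\Pi$ are invariant. If $\Pi\neq0$, it is a multiple of an isometry onto $E'$, and the strengths agree.

(c) Use $A=B_1B_0^{-1}$ and $A^\top=B_0^{-1}B_{-1}$. In S3, also use $Q=\Sigma-A\Sigma A^\top$ and $\Sigma=\sum_{j\ge0}A^jQ(A^\top)^j$. **(End of Proof)**

The next lemma says when a Gaussian signal is lost in the noise.

**Lemma 2:** Fix $s$, $K_0$ and $\delta>0$. Let $Y=[y_1,\dots,y_N]\in\mathbf R^{s\times N}$ be Gaussian, with $N\le K_0p$ and $\|EY\|^4\le K_0p$. Suppose that the covariance of its entries has operator norm at most $K_0$, and that the map

$$\mathcal K_Y(R)=\sum_{i,j}\mathrm{Cov}(y_i,y_j)\,R\,\mathrm{Cov}(y_i,y_j)^\top$$

has norm at most $(1-\delta)p$. Let $U\in\mathbf R^{p\times s}$ be uniform with orthonormal columns and let $V\in\mathbf R^{p\times N}$ be standard normal, with $Y,U,V$ independent. Then the laws $P_V$ of $V$ and $P_{UY+V}$ of $UY+V$ are mutually contiguous. Moreover, $\mathrm{KL}(P_V\|P_{UY+V})\le K$ for $p\ge K$, where $K$ depends only on $s,K_0,\delta$.

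**Proof:** Let $(U',Y')$ be an independent copy of $(U,Y)$. Given $Y'$, the matrix $YY'^\top$ is Gaussian, and

$$\mathrm{Var}\big(\langle R,YY'^\top\rangle\mid Y'\big)=\sum_{i,j}y_i'^\top R^\top\mathrm{Cov}(y_i,y_j)Ry_j'.$$

For $\|R\|=1$, the right side has mean $\langle R,\mathcal K_Y(R)\rangle+O(\sqrt p)$ and variance $O(p)$. The conditional mean of $YY'^\top$ is $(EY)(EY)^\top+O_p(p^{1/4})$. Hence there is a set $\mathcal E$ with $P(Y'\in\mathcal E)\to1$ on which the conditional covariance is at most $(1-\delta/2)pI$ and the conditional mean has squared norm at most $Kp$.

Put $p_1=p-2s-1$. The matrix $R=U^\top U'$ has density proportional to $\det(I-RR^\top)^{p_1/2}$ on $\{\|R\|_{op}<1\}$ [20]. This function is at most $e^{-p_1\|R\|^2/2}$, and it is at least $c$ when $\|R\|\le p^{-1/2}$. The density is therefore at most $K$ times that of independent $\mathcal N(0,1/p_1)$ entries.

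Write $S=UY$ and $S'=U'Y'$, so that $\langle S,S'\rangle=\langle U^\top U',YY'^\top\rangle$. For $\beta>1$ with $\beta^2(1-\delta/2)<1$, we obtain

$$E\big[1_{\mathcal E}(Y')e^{\beta\langle S,S'\rangle}\big]\le KE\big[1_{\mathcal E}(Y')e^{\beta^2\|YY'^\top\|^2/(2p_1)}\big]\le K.\tag{12}$$

Let $\ell(X)=E[e^{\langle X,S\rangle-\|S\|^2/2}\mid Y\in\mathcal E]$. Under $P_V$, it has mean one. The means of $\ell^2$ and $\|\nabla\ell\|^2$ equal those of $e^{\langle S,S'\rangle}$ and $\langle S,S'\rangle e^{\langle S,S'\rangle}$ given $Y,Y'\in\mathcal E$. Both are bounded by Eq. (12). In particular,

$$P_{UY+V}(\mathcal A)\le o(1)+KP_V(\mathcal A)^{1/2}.$$

By the Paley–Zygmund and Markov inequalities, the set $\mathcal F=\{\ell\ge1/2,\ \|\nabla\ln\ell\|\le K\}$ has $P_V$-probability at least $c$. Since $\ln\ell$ is convex,

$$\ln\ell(X)\ge-\ln2-K\,\mathrm{dist}(X,\mathcal F).$$

The distance has variance at most one by the Gaussian Poincaré inequality, and it vanishes with probability at least $c$. Its mean is therefore bounded. The full likelihood ratio is at least $P(Y\in\mathcal E)\ell$, which bounds the divergence and gives the other contiguity. **(End of Proof)**

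We use the following result without proof. It combines Corollary 2.2 of [21] with Lehner's formula [22], which is Lemma 2.4 there.

**Lemma 3:** Let $\mathbb X$ be a centered symmetric matrix of size $O(m)$ with jointly Gaussian entries. Suppose that $\|E\mathbb X^2\|_{op}=O(1)$ and that the covariance of the entries has operator norm $O(1/m)$. For every deterministic $\Omega\succ0$,

$$\|\mathbb X\|_{op}\le\lambda_{\max}\big(\Omega^{-1}+E[\mathbb X\Omega\mathbb X]\big)+o_p(1).$$

Fix a maximal lag $\bar h\ge1$, with $\bar h\le T-2$ in S1 and S2. For a word $\alpha=(h_1,\dots,h_j)$ with $|h_i|\le\bar h$, put $|\alpha|=j$ and $B_\alpha=B_{h_1}\cdots B_{h_j}$. A matrix $M$ with $k+1$ columns is *admissible* for $\theta$ if its first column is $\xi$ and the others have norm at most one. Define the block row

$$\mathcal O(\theta,M)=\big[B_\alpha M\big]_{1\le|\alpha|\le b}.\tag{13}$$

The next lemma extracts from the data a set of probe vectors through which every visible state can be reached.

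**Lemma 4:** For each $b$, there are $\eta\in(0,1)$, an integer $k$, and a matrix $\hat Y\in\mathbf R^{p\times k}$ with columns of norm at most one, computed from the first fraction $1-\eta$ of the data, with the following property. Suppose that the data come from $C$ and a system $\theta_0\in\Theta_b$ equal to its own visible part. Then, for some $c_0>0$, the matrix $M=[\xi_0,C^\top\hat Y]$ satisfies

$$\mathcal O(\theta_0,M)\,\mathcal O(\theta_0,M)^\top\succeq c_0I\quad\text{whp}.\tag{14}$$

**Proof:** We build quadratic forms that are negative on the noise and have a positive direction for each component of strength above $\gamma$. Their leading eigenvectors are the probes.

*Step 1: Segments.* Arrange the first part of the data in $m$ segments of length $L$. In S1 and S2, the segments are the sequences and $L=T$. We remove their mean by taking orthonormal contrasts, which loses one sequence. In S3, the segments are consecutive pieces of the sequence.

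Collecting time $t$ from all segments gives $X_t=C\mathsf Z_t+V_t\in\mathbf R^{p\times m}$. The $V_t$ are independent standard normal matrices, and $\mathsf Z_t\mathsf Z_u^\top/m\to\Gamma_{tu}$ in probability. The ratio $p/m$ tends to $g=\gamma/(1-\eta)$ in S1 and S2, and to $g=L\gamma/(1-\eta)$ in S3.

For a symmetric matrix $W=(W_{tu})_{t,u\le L}$ with $d\times d$ blocks, put $\mathcal K_W(R)=\sum_{t,u}W_{tu}RW_{ut}$. Let $\kappa_L=\|\mathcal K_\Gamma\|_{op}$, where $\Gamma=(\Gamma_{tu})_{t,u\le L}$.

Let $\mathcal D$ be the compact set of pairs $(A,Q)$ of dimension at most $b$, with $Q\succeq0$, that obey the norm and stability bounds of $\Theta_b$ and have strength $\kappa\ge\gamma+1/b$. In S1 and S2, $\kappa_L=\kappa$. In S3, $\kappa_L/L\to\kappa$ uniformly on $\mathcal D$. We can thus fix $\eta$ and $L$ so that $\kappa_L>g$ on $\mathcal D$.

*Step 2: The quadratic form.* Take $\delta\in(0,1)$ and $W\succeq0$ with $g\|\mathcal K_W\|_{op}<1$. Set

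$$H_0=I+gW,\qquad F=[F_1,\dots,F_L]=(WH_0^{-1})^{1/2},$$

$$\Lambda_0=I+\sum_tW_{tt},\qquad\Lambda=\Lambda_0+\delta I.$$

Each $F_t$ is $dL\times d$, and we have $F^\top H_0F=W$ and $H_0^{-1}=I-gFF^\top$. For $Y\in\mathbf R^{p\times d}$, define

$$\Phi Y=\frac1{\sqrt m}\sum_tF_tY^\top X_t,\qquad\mathcal Q(Y)=\|\Phi Y\|^2-\mathrm{Tr}(Y\Lambda Y^\top).\tag{15}$$

As operators, $d\times d$ matrices act on $Y$ from the right, and $dL\times dL$ matrices act on $\Phi Y$ from the left.

Let $\Psi$ be the restriction of $\Phi$ to $\{C^\top Y=0\}\cong\mathbf R^{(p-r)\times d}$. It involves only noise, and

$$E[\Psi^\top H\Psi]=\sum_tF_t^\top HF_t,\qquad E[\Psi G\Psi^\top]=\frac{p-r}m\sum_tF_tGF_t^\top$$

for deterministic symmetric $G$ and $H$. Apply Lemma 3 to the symmetric matrix with zero diagonal blocks and off-diagonal block $\Psi\Lambda_0^{-1/2}$, taking $\Omega=\Lambda_0\oplus H_0$. The matrix inside $\lambda_{\max}$ is $I+o(1)$. Hence $\|\Psi\Lambda_0^{-1/2}\|_{op}\le1+o_p(1)$, and

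$$cI\preceq\mathbb M=\begin{pmatrix}\Lambda&-\Psi^\top\\-\Psi&I\end{pmatrix}\preceq KI\quad\text{whp}.\tag{16}$$

In particular, $\mathcal Q$ is negative definite on $\{C^\top Y=0\}$, so it has at most $rd$ positive eigenvalues.

*Step 3: The resolvent.* The diagonal blocks of $\mathbb M^{-1}$ are

$$\mathsf R'=(\Lambda-\Psi^\top\Psi)^{-1},\qquad\mathsf R=(I-\Psi\Lambda^{-1}\Psi^\top)^{-1}.$$

Let $G$ be the average of the $p-r$ diagonal $d\times d$ blocks of $\mathsf R'$. Let $H$ be the average of the $m$ diagonal $dL\times dL$ blocks $\mathsf R_{ii}$ of $\mathsf R$. Both lie between $cI$ and $KI$ whp. We claim that

$$H^{-1}=I-g\sum_tF_tGF_t^\top+o_p(1),\qquad G^{-1}=\Lambda-\sum_tF_t^\top HF_t+o_p(1).\tag{17}$$

The Schur formula gives $\mathsf R_{ii}^{-1}=I-\Psi_i\mathsf R'_{(i)}\Psi_i^\top$. Here $\Psi_i$ is the part of $\Psi$ belonging to segment $i$, and the subscript $(i)$ means that this segment is deleted. The matrix $\mathsf R'_{(i)}$ is independent of $\Psi_i$. It is bounded for all $i$ under Eq. (16), which passes to principal submatrices.

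Given a bounded $\mathsf R'_{(i)}$, the quadratic term has mean $\frac{p-r}m\sum_tF_tG_{(i)}F_t^\top$ and variance $O(1/m)$. Also $G_{(i)}-G=O(1/m)$, since $\mathsf R'_{(i)}-\mathsf R'$ has bounded rank and norm. Multiplying the Schur formula by $\mathsf R_{ii}$ and averaging over $i$ proves the first equation. Deleting an output coordinate in place of a segment proves the second.

Put $\Xi=G-I$ and $\tilde W=F^\top HF$. The inequality $H\succeq2H_0-H_0H^{-1}H_0$ and Eq. (17) yield

$$\tilde W\succeq W+gW(I_L\otimes\Xi)W-o_p(1)I.$$

Combining this with $G\succeq2I-G^{-1}$, we get

$$\Xi\succeq-\delta I+g\mathcal K_W(\Xi)-o_p(1)I.$$

The map $(1-g\mathcal K_W)^{-1}=\sum_j(g\mathcal K_W)^j$ preserves the semidefinite order. Consequently, whp,

$$\Xi\succeq-K_W\delta I,\qquad\tilde W\succeq W-K_W\delta I.\tag{18}$$

Here and below, $K_W$ denotes constants that do not depend on $\delta$ or on $\theta_0\in\Theta_b$.

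*Step 4: Positive directions.* For $N\in\mathbf R^{r\times d}$, let $Y(N)$ maximize $\mathcal Q$ subject to $C^\top Y=N$. By Eq. (16), $\|Y(N)\|\le K\|N\|$ whp. The maximum is the quadratic form

$$\mathcal S(N)=\langle\Phi(CN),\mathsf R\,\Phi(CN)\rangle-\mathrm{Tr}(N\Lambda N^\top).$$

The matrix $\mathsf R$ is independent of $\Phi(CN)$. Conjugating it by a uniform rotation of $\mathbf R^m$ changes neither its law nor $H$. Averaging over this rotation replaces $\mathsf R$ by $H$, with a variance of order $1/m$. Hence, uniformly for $\|N\|\le1$,

$$\mathcal S(N)=\sum_{t,u}\mathrm{Tr}\big(\tilde W_{tu}N^\top(\Gamma_{ut}+1_{t=u}I)N\big)-\mathrm{Tr}(N\Lambda N^\top)+o_p(1).\tag{19}$$

The block matrix paired with $\tilde W$ is positive semidefinite. For $\|N\|=1$, Eq. (18) therefore gives

$$\mathcal S(N)\ge\sum_{t,u}\mathrm{Tr}(W_{tu}N^\top\Gamma_{ut}N)-1-K_W\delta\quad\text{whp}.\tag{20}$$

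Now take a pair in $\mathcal D$ with covariance $\Gamma'$. As in Lemma 1(a), there is $P\succeq0$ with $\|P\|=1$ and $\mathcal K_{\Gamma'}(P)=\kappa_LP$. Since $\kappa_L>g$, we can choose

$$W=a\Gamma',\qquad\kappa_L^{-1}<a<(g\kappa_L)^{-1/2}.$$

Then $g\|\mathcal K_W\|_{op}<1$. Moreover, for small $\delta$,

$$\sum_{t,u}\mathrm{Tr}(W_{tu}P\Gamma'_{ut}P)=a\kappa_L>1+K_W\delta.$$

The strict inequality persists, with a margin, for nearby $\Gamma'$. Finitely many triples $(W,\delta,P)$ thus serve all of $\mathcal D$. For each of them, take the $bd$ leading unit eigenvectors of $\mathcal Q$. Let $\hat Y$ consist of all their columns.

Let $E$ be a component of $\theta_0$ with $\kappa(E)>\gamma$, and let $J:\mathbf R^d\to E$ be a bijective isometry. The restricted pair lies in $\mathcal D$. By Eq. (20), one of the triples has $\mathcal S(JP)\ge c$. Put $Y_*=Y(JP)$, and let $Y_i$ be the unit eigenvectors of $\mathcal Q$ with positive eigenvalues. In terms of the associated bilinear forms,

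$$c\le\mathcal Q(Y_*)\le\sum_i\mathcal Q(Y_*,Y_i)\langle Y_*,Y_i\rangle\le K\sum_i|\mathcal S(JP,C^\top Y_i)|.$$

The last step uses that $Y_*$ is $\mathcal Q$-orthogonal to $\{C^\top Y=0\}$. Since $J^\top\Gamma_{ut}=(J^\top\Gamma_{ut}J)J^\top$, Eq. (19) bounds the right side by $K\sum_i\|J^\top C^\top Y_i\|+o_p(1)$. Thus whp, simultaneously for all such $E$, the projection of $C^\top\hat Y$ on $E$ has norm at least $c$.

*Step 5: Generation.* The admissible matrices $M=[\xi_0,M']$ for which $M'$ has this last property form a compact set. The columns of any such $M$ lie in no proper invariant subspace. Otherwise, some component $E$ is orthogonal to all of them, so $\kappa(E)<\gamma$. By Lemma 1(b), $E^\perp$ then contains $\xi_0$ and all components of strength above $\gamma$, which contradicts Definition 1.

By Lemma 1(c), the columns of the $B_\alpha M$ with $0\le|\alpha|\le r-1$ span $\mathbf R^r$. Multiplying by the invertible $B_0$ shows that $\mathcal O(\theta_0,M)$ has rank $r$. Compactness gives Eq. (14). **(End of Proof)**

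The remaining data are used to measure responses to the probes. Divide them into $2b+4$ disjoint batches of equal size. In batch $i\le2b+2$, define $\hat S_h^{(i)}$ for $0\le h\le\bar h$ as follows. In S1 and S2, take the unbiased sample covariance of $x_{2+h}$ and $x_2$. In S3, take the average of $x_{t+h}x_t^\top$ over pairs inside the batch. In both cases subtract $I$ if $h=0$, and put $\hat S^{(i)}_{-h}=\hat S_h^{(i)\top}$.

In S1, let $\bar x$ and $\bar x'$ be the averages of $x_1$ over the last two batches. In S2 and S3, set them to zero. With $\alpha=(h_1,\dots,h_j)$ ranging over $1\le j\le2b+2$, define

$$\hat{\mathcal M}=\Big(\bar x^\top\bar x',\ \big([\bar x,\hat Y]^\top\hat S^{(1)}_{h_1}\cdots\hat S^{(j)}_{h_j}[\bar x',\hat Y]\big)_\alpha\Big),\tag{21}$$

$$\mathcal M(\theta,M)=\Big(\|\xi\|^2,\ \big(M^\top B_\alpha M\big)_\alpha\Big).\tag{22}$$

**Lemma 5:** Let the data come from $C$ and a system $\theta$ with $Q\succeq0$, and put $M=[\xi,C^\top\hat Y]$. Uniformly in $C$ and over compact sets of systems, which are stable in S3,

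$$P\big(\|\hat{\mathcal M}-\mathcal M(\theta,M)\|>\delta\big)\le Ke^{-cn\delta^2}\qquad(0<\delta\le1).\tag{23}$$

**Proof:** We use the Hanson–Wright inequality [23]: for a standard normal vector $v$,

$$P(|v^\top Rv-\mathrm{Tr}R|>y)\le2\exp\big(-c\min\{y^2/\|R\|^2,\ y/\|R\|_{op}\}\big).$$

Let $\hat B_h^{(i)}$ be the sample covariances of the hidden states in batch $i$. Outside probability $Ke^{-cn\delta^2}$, all of them are within $\delta$ of $B_h$, and the hidden states have total squared norm at most $Kn$. Condition on such hidden states and on the first part of the data.

The factors in Eq. (21) are then independent, with means $[C\xi,\hat Y]$ and $C\hat B^{(i)}_hC^\top$. Each has operator norm at most $K$ outside probability $e^{-cn}$. Between fixed unit vectors, a centered factor is a linear form plus a centered quadratic form in the noise. It exceeds $\delta$ with probability at most $Ke^{-cn\delta^2}$.

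Replace the factors by their means one at a time. Each difference has one centered factor, between bounded vectors that are independent of it. The product of the means is $M^\top B_\alpha M+O(\delta)$. The same argument applies to $\bar x^\top\bar x'$, and rescaling $\delta$ finishes the proof. **(End of Proof)**

We also need two volume inequalities. Let the orthogonal group $\mathbb O$ preserve a measure $\nu$, and let $\mathsf h$ be its Haar probability. For sets $\mathcal B,\mathcal B'$ and $\mathcal U\subset\mathbb O$, Fubini's theorem gives

$$\nu(\mathbb O\mathcal B)\,\inf_{x\in\mathcal B}\mathsf h\{O:Ox\in\mathcal B'\}\le\nu(\mathcal B'),\tag{24}$$

$$\nu(\mathcal U\mathcal B)\,\sup_{x\in\mathcal B}\mathsf h\{O:Ox\in\mathcal B\}\ge\mathsf h(\mathcal U)\,\nu(\mathcal B).\tag{25}$$

The last lemma controls the singularities at which redundant states lose their process noise.

**Lemma 6:** Let $F\in\mathbf R^{r\times s}$, $G\in\mathbf R^{s\times s}$, $V\in\mathbf R^{s\times r}$ and the $s\times s$ matrix $P\succ0$ range over bounded sets. Under the measure $(\det P)^{-1/2}dF\,dG\,dV\,dP$, the set

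$$\big\{\|FG^j[V,P]\|\le\epsilon\ \text{ for }0\le j<s\big\}$$

has measure at most $K\epsilon^{rs}$.

**Proof:** Let $W=\sum_{j<s}G^j(VV^\top+P^2)(G^\top)^j$, with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_s^2$. Partition the domain according to the powers of two $\tau_i$ with $\tau_i/2<\sigma_i\le\tau_i$. Fix one cell and put $\tau=\mathrm{diag}(\tau_i)$.

Since $\|FW^{1/2}\|\le K\epsilon$, the volume available to $F$ is at most $K\epsilon^{rs}\prod_i\tau_i^{-r}$. Since $P^2\preceq W$, the least eigenvalue of $P$ is at most $\tau_s$. Integration in eigenvalue coordinates shows that such $P$ have weighted measure at most $K\tau_s^{1/2}$.

We have $VV^\top\preceq W$, and the Cayley–Hamilton theorem gives $GWG^\top\preceq KW$. After an orthogonal change of basis, $(G,V)$ therefore lies in

$$\mathcal R(K)=\big\{\|G\|\le K,\ \|\tau^{-1}G\tau\|\le K,\ \|\tau^{-1}V\|\le K\big\}.$$

This set has volume $O(\varpi\prod_i\tau_i^r)$, where $\varpi=\prod_{i<j}\tau_j/\tau_i$.

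If $\Omega$ is skew-symmetric with $|\Omega_{ij}|\le c\,\tau_j/\tau_i$ for $i<j$, then $\tau^{-1}e^{\pm\Omega}\tau$ is bounded. The rotations $e^\Omega$ thus map $\mathcal R(K)$ into some $\mathcal R(K')$, and they have Haar measure at least $c\varpi$. By Eq. (24), the possible $(G,V)$ have volume at most $K\prod_i\tau_i^r$.

The cell contributes at most $K\epsilon^{rs}\tau_s^{1/2}$. The $\tau_i$ are bounded above, so at most $(j+K)^{s-1}$ cells have $\tau_s=2^{-j}$. The sum over cells converges. **(End of Proof)**

### 4.2 Proof of Theorem 1

Write $C=[C_1,C_2]$ according to the visible subspace and its complement. Suppose that $C_1$ is revealed together with $X$, in both models. Then $C_1^\top X$ has the same law in both, and it is independent of the projection $X^\perp$ of the data on the orthogonal complement of $C_1$.

Under $\theta_0$, $X^\perp$ is noise in dimension $p-r$. Under $\theta^*$, it is $C_2Y+V$, where $C_2$ is uniform and $Y$ collects the invisible states. These states have mean zero. By Assumption 1 and Lemma 1(a), they have strength $\kappa<\gamma$.

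In S1 and S2, $\mathcal K_Y=n\mathcal K$. In S3, $\mathcal K_Y/n\to\mathcal K$, because the covariances decay geometrically. Lemma 2 shows that the joint laws of $(C_1,X)$ are mutually contiguous. So are the laws of $X$. **(End of Proof)**

### 4.3 Proof of Theorem 2

First rotate the outputs by a uniform orthogonal matrix, so that the data have law $P_{\theta^*}$. By Theorem 1, it is enough to prove the claims under $P_{\theta_0}$. The system $\theta_0$ belongs to $\Theta_b$ and equals its own visible part.

Apply Lemmas 4 and 5 with $\bar h=1$, and write $\mathcal O=\mathcal O(\theta_0,M)$. The entries of

$$\mathcal O^\top\mathcal O,\qquad\mathcal O^\top B_0\mathcal O,\qquad\mathcal O^\top B_1\mathcal O,\qquad\mathcal O^\top\xi_0\tag{26}$$

are entries of $\mathcal M(\theta_0,M)$. Hence $\hat{\mathcal M}$ estimates them with error $O_p(n^{-1/2})$. We symmetrize the first two estimates.

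By Eq. (14), whp the first matrix has $r$ eigenvalues at least $c_0$, and its other eigenvalues vanish. Let $\hat r$ count the eigenvalues of its estimate above $n^{-1/4}$. Then $\hat r=r$ whp.

Let the columns of $\hat N$ be the corresponding unit eigenvectors, each divided by the square root of its eigenvalue. Then $(\mathcal O\hat N)^\top(\mathcal O\hat N)=I+O_p(n^{-1/2})$. Thus $\mathcal O\hat N=O^\top+O_p(n^{-1/2})$ for an orthogonal $O$.

Multiply the other estimates in Eq. (26) by $\hat N^\top$ on the left, and the two matrices also by $\hat N$ on the right. This gives $\hat B_0$, $\hat B_1$ and $\hat\xi$, within $O_p(n^{-1/2})$ of $OB_0O^\top$, $OB_1O^\top$ and $O\xi_0$. Finally put $\hat A=\hat B_1\hat B_0^{-1}$. Put $\hat Q=\hat B_0$ in S1 and S2, and $\hat Q=\hat B_0-\hat A\hat B_0\hat A^\top$ in S3. **(End of Proof)**

### 4.4 Proof of Theorem 3

We bound $Z_q$ from below by Eq. (4) and from above by Eq. (3). The two bounds lead to prior volumes of the same order.

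*Step 1: Reductions.* The functions $Z_q$, $p_{\theta^*}$ and $p_{\theta_0}$ are invariant under rotations of the outputs. We may thus take $C^*$ uniform. By Theorem 1, it suffices to study $Z_q/p_{\theta_0}$ under $P_{\theta_0}$.

Under the prior, $C=UR$, where $R=(C^\top C)^{1/2}$ is independent of the uniform matrix $U$. Hence $Z_q=\int p_\theta\,\pi(d\theta)$, where $\pi$ is the law of $(RAR^{-1},RDD^\top R,R\xi)$. Outside probability $e^{-cn}$, the matrix $R$ lies in any given neighborhood of $I$. The map $D\mapsto DD^\top$ sends Lebesgue measure to a multiple of $(\det Q)^{-1/2}dQ$, and it is a submersion at invertible $D$. Assumption 2 therefore has two consequences.

(i) Apart from a mass $e^{-cn}$, we have $\pi\le K\nu$. Here $\nu=(\det Q)^{-1/2}d\theta$ on a fixed compact, orthogonally invariant set of systems, all stable in S3.

(ii) If $q\ge r$ and $\sigma>0$ is small, then $\pi\ge c\,d\theta$ on a fixed neighborhood of $(A_0\oplus0,Q_0\oplus\sigma^2I,\xi_0\oplus0)$.

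For $q\ge r$, put $s=q-r$ and split the coordinates into blocks of sizes $r$ and $s$. For an orthogonal $O$, let $\tilde O$ be the orthogonal polar factor of $O_{11}$. Define

$$\mathcal G(\epsilon)=\big\{O:\|O_{21}\|\le\epsilon,\ \|\tilde O\theta_0-\theta_0\|\le\epsilon^2\big\}.$$

On this set, $\|O_{12}\|\le\epsilon$ and $\|O_{11}-\tilde O\|\le\epsilon^2$. The first condition describes a ball in a Grassmannian of dimension $rs$. Under Haar measure, $\tilde O\theta_0$ is independent of $O_{21}$ and uniform on an orbit of dimension $o_0$. Thus, for small $\epsilon$,

$$\mathsf h(\mathcal G(\epsilon))\asymp\epsilon^{rs+2o_0}.\tag{27}$$

We shall use the exponent

$$e=2r^2+r(r+1)+2\iota r+3rs+\iota s=4\lambda+rs+2o_0.\tag{28}$$

*Step 2: The lower bound for $q\ge r$.* Put $\epsilon=n^{-1/4}$. Let $\mathcal C$ be the set of systems with

$$\|(A_{11},Q_{11},\xi^{(1)})-\theta_0\|\le\epsilon^2,\qquad\|(A_{12},A_{21},Q_{21},\xi^{(2)})\|\le\epsilon,\tag{29}$$

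and with $(A_{22},Q_{22})$ in a small fixed ball around $(0,\sigma^2I)$. Its volume is of order $\epsilon^e$. We show that

$$\mathrm{KL}(P_{\theta_0}\|P_\theta)\le K\qquad(\theta\in\mathcal C).\tag{30}$$

The means and covariances in S1 and S2, and the spectral density in S3, are smooth in $\theta$. Reverse the sign of the last $s$ coordinates. This shows that the $11$-blocks and the first part of the mean are even functions of the second group of variables in Eq. (29). The off-diagonal blocks and the second part of the mean are odd.

Consequently, the covariance $\boldsymbol\Gamma$ of all hidden states in the data set satisfies

$$\|\boldsymbol\Gamma^{11}-\boldsymbol\Gamma_0\|_{op}\le K\epsilon^2,\qquad\|\boldsymbol\Gamma^{21}\|_{op}\le K\epsilon,$$

where $\boldsymbol\Gamma_0$ belongs to $\theta_0$. Each mean vector has its first part within $K\epsilon^2$ of that for $\theta_0$, and its second part of size at most $K\epsilon$. Also, $\|\boldsymbol\Gamma^{22}\|_{op}$ is as small as we wish if $\sigma$ and the fixed ball are small and $n$ is large.

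Reveal the first $r$ columns $C_1$ of the output matrix, which can only increase the divergence. The matrix $C_1^\top X$ is Gaussian, with covariance at least $I$ in both models. Its divergence is $O(n\epsilon^4)=O(1)$.

Given $C_1^\top X$, the rest of the data is noise under $\theta_0$. Under $\theta$, it is $C_2Y+V$ with $C_2$ uniform and $Y$ Gaussian. Gaussian conditioning gives

$$\mathrm{Cov}(Y)\preceq\boldsymbol\Gamma^{22},\qquad\|EY\|\le K\epsilon\big(\sqrt n+\|C_1^\top X\|\big).$$

In particular, $\|\mathcal K_Y\|_{op}\le\|\mathrm{Cov}(Y)\|^2\le(p-r)/2$. When $\|C_1^\top X\|^2\le Kn$, we have $\|EY\|^4\le Kn$, and Lemma 2 bounds the conditional divergence. The complementary event has exponentially small probability. There, convexity bounds the conditional divergence by $E\|Y\|^2/2$, which contributes $o(1)$. The chain rule proves Eq. (30).

Next suppose that $\theta$ and $\theta'=O\theta$ both lie in $\mathcal C$. The $21$-block of $OQ=Q'O$ gives

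$$\|O_{21}Q_{11}-Q'_{22}O_{21}\|\le K\epsilon.$$

We may assume $\|Q'_{22}\|_{op}\le\lambda_{\min}(Q_0)/2$, so $\|O_{21}\|\le K\epsilon$. Comparing the first blocks of $\theta$ and $\theta'$ then gives $O\in\mathcal G(K\epsilon)$.

Let $\mathcal U$ be a small fixed neighborhood of the identity. By (ii) and Eqs. (25), (27) and (28),

$$\pi(\mathcal U\mathcal C)\ge c\,\epsilon^{4\lambda}=c\,n^{-\lambda}.$$

Equation (30) also holds on $\mathcal U\mathcal C$, so Eq. (4) yields

$$\ln(Z_q/p_{\theta_0})\ge-\lambda\ln n-O_p(1).\tag{31}$$

*Step 3: A test.* Let $q$ be arbitrary again. Take $\bar h=q+1$ and $b$ with $\theta_0\in\Theta_b$. Let $\mathcal F$ be the compact set of matrices $M_0$ that are admissible for $\theta_0$ and satisfy the inequality in Eq. (14). If $r=0$, read $\mathcal M(\theta_0,M_0)=0$. Define

$$\mathcal A_y=\Big\{\min_{M_0\in\mathcal F}\|\hat{\mathcal M}-\mathcal M(\theta_0,M_0)\|\le y/\sqrt n\Big\},$$

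$$\Delta(\theta)=\min_{M,\,M_0}\|\mathcal M(\theta,M)-\mathcal M(\theta_0,M_0)\|,$$

where $M$ is admissible for $\theta$ and $M_0\in\mathcal F$.

Lemmas 4 and 5 give $\liminf_nP_{\theta_0}(\mathcal A_y)\ge1-Ke^{-cy^2}$. Lemma 5 holds whether or not the probes are informative. It therefore gives $P_\theta(\mathcal A_y)\le K_ye^{-cn\Delta(\theta)^2}$ on the support of $\nu$. By Eq. (3) and (i),

$$E_{\theta_0}\big[1_{\mathcal A_y}Z_q/p_{\theta_0}\big]\le K_y\int e^{-cn\Delta^2}d\nu+e^{-cn}.\tag{32}$$

Write $\mathcal O=\mathcal O(\theta,M)$ and $\mathcal O_0=\mathcal O(\theta_0,M_0)$. If $q<r$, then $\mathcal O^\top\mathcal O$ has rank below $r$, while $\mathcal O_0^\top\mathcal O_0$ has $r$ eigenvalues at least $c_0$. Hence $\Delta\ge c$. Markov's inequality, followed by $y\to\infty$, proves the theorem for $q<r$.

For $q\ge r$, it remains to prove that, for small $\epsilon$,

$$\nu\{\Delta\le\epsilon^2\}\le K\epsilon^{4\lambda}.\tag{33}$$

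This makes the right side of Eq. (32) at most $K_yn^{-\lambda}$. Markov's inequality then gives the reverse of Eq. (31).

*Step 4: Systems that pass the test.* Let $\Delta(\theta)\le\epsilon^2$, with minimizers $M$ and $M_0$. Write $B^\circ_h$ for the matrices (11) of $\theta_0$, and put

$$J=\mathcal O\,\mathcal O_0^\top(\mathcal O_0\mathcal O_0^\top)^{-1}.$$

Comparing the entries of the two lists $\mathcal M$ gives

$$J^\top B_\alpha J=B^\circ_\alpha+O(\epsilon^2)\qquad(0\le|\alpha|\le2),$$

$$J^\top\xi=\xi_0+O(\epsilon^2),\qquad\|\xi\|^2=\|\xi_0\|^2+O(\epsilon^2).$$

In particular, $J^\top J=I+O(\epsilon^2)$. After replacing $J$ by $J(J^\top J)^{-1/2}$, it is an isometry with the same estimates. Then

$$\|(I-JJ^\top)B_hJ\|^2=\mathrm{Tr}(J^\top B_{-h}B_hJ)-\|J^\top B_hJ\|^2=O(\epsilon^2).$$

Likewise, $\|(I-JJ^\top)\xi\|^2=O(\epsilon^2)$. Thus $\theta$ is equivalent to a member of $\mathcal B(K\epsilon)$, where $\mathcal B(\epsilon)$ is the part of the support of $\nu$ defined by

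$$\begin{aligned}&\|(B_h)_{11}-B_h^\circ\|\le\epsilon^2,\quad\|(B_h)_{21}\|\le\epsilon\qquad(|h|\le q+1),\\&\|\xi^{(1)}-\xi_0\|\le\epsilon^2,\quad\|\xi^{(2)}\|\le\epsilon.\end{aligned}\tag{34}$$

Block multiplication shows that $\mathcal G(\epsilon)$ maps $\mathcal B(\epsilon)$ into $\mathcal B(K\epsilon)$. By Eqs. (24), (27) and (28), Eq. (33) follows from

$$\nu(\mathcal B(\epsilon))\le K\epsilon^e.\tag{35}$$

*Step 5: The volume.* If $r=0$ or $s=0$, Eq. (35) is immediate from Eq. (34). Otherwise, put

$$S=\Sigma_{21}\Sigma_{11}^{-1}=O(\epsilon),\qquad\mathsf L=\begin{pmatrix}I&0\\-S&I\end{pmatrix},$$

$$\mathsf L\Sigma\mathsf L^\top=\Sigma_{11}\oplus\Sigma_2,\qquad A'=\mathsf LA\mathsf L^{-1}=\begin{pmatrix}A'_{11}&F\\\epsilon V&G\end{pmatrix}.$$

The change from $(A,Q)$ to $(A',\Sigma_{11},S,\Sigma_2)$ has a Jacobian bounded above and below. The matrices $\mathsf LB_h\mathsf L^\top=A'^h(\Sigma_{11}\oplus\Sigma_2)$ obey the bounds in Eq. (34), up to constants. Hence $V$ is bounded. With $a_h=(A'^h)_{11}$, we also have

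$$a_h=A_0^h+O(\epsilon^2),\qquad(A'^h)_{12}\Sigma_2=O(\epsilon)\qquad(0\le h\le q+1).$$

Expanding the powers of $A'$ gives the identities

$$a_h=a_1a_{h-1}+\epsilon\sum_{j=0}^{h-2}FG^jVa_{h-2-j},\qquad(A'^h)_{12}=\sum_{j=0}^{h-1}a_{h-1-j}FG^j.$$

Induction on $j$ now shows that

$$FG^jV=O(\epsilon)\quad(j<s),\qquad FG^j\Sigma_2=O(\epsilon)\quad(j\le s).\tag{36}$$

Let $P$ be the Schur complement of the $11$-block in $Q'=\mathsf LQ\mathsf L^\top$. In S1 and S2, $P=\Sigma_2$. In S3,

$$Q'=(\Sigma_{11}\oplus\Sigma_2)-A'(\Sigma_{11}\oplus\Sigma_2)A'^\top.$$

Fix the other variables, and let $\Sigma_2$ range over the bounded convex set where $\|F\Sigma_2\|\le K\epsilon$. There, $Q'_{11}=Q_0+O(\epsilon)$ and $Q'_{21}=O(\epsilon)$. Therefore

$$P=\Sigma_2-G\Sigma_2G^\top+O(\epsilon^2),$$

and the remainder has derivative $O(\epsilon)$ in $\Sigma_2$. Since $A'$ is within $O(\epsilon)$ of a block triangular matrix, $\rho(G)\le1-c$. The map $\Sigma_2\mapsto P$ is thus uniformly bi-Lipschitz.

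In every scheme, we may consequently use $P$ in place of $\Sigma_2$. We have $\det Q\asymp\det P$, and Eq. (36) gives $FG^j[V,P]=O(\epsilon)$ for $j<s$.

We now integrate. The variables $A'_{11}$, $\Sigma_{11}$ and $\xi$ contribute $\epsilon^{2r^2+r(r+1)+\iota(2r+s)}$. The variable $S$ contributes $\epsilon^{rs}$, and so does the scaling $A'_{21}=\epsilon V$. By Lemma 6, the variables $(F,G,V,P)$ contribute another $\epsilon^{rs}$. The total exponent is $e$, which proves Eq. (35). **(End of Proof)**

### 4.5 Proof of Corollary 1

(a) The first statement follows from Theorem 1. For the second, choose $b$ so that $\Theta_b$ contains both systems. Distinct orbits are disjoint compact sets, so the estimator of Theorem 2 separates the systems whp.

(b) By Theorem 3, $\ln(Z_r/Z_q)\to\infty$ in probability for every $q\ne r$ in the range.

(c) For almost every $(A^*,D^*)$, the matrix $Q^*$ has distinct eigenvalues, and $A^*$ has no zero entry in its eigenbasis. An invariant subspace is spanned by eigenvectors of $Q^*$, so it is zero or the whole space. Definition 1 gives the claim. **(End of Proof)**

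## 5. Discussions

First, we compare the results with [2]. Its true model is white noise, for which $r=0$. At fixed $p$, it bounds the coefficient by $\frac q2\min\{p,\frac32q+1\}$ in S1 and by $\frac q4\min\{p,q\}$ in S2. In the proportional regime, Theorem 3 gives the exact values $q/4$ and $0$.

For a general true model, [2] anticipates half the essential dimension plus a term due to redundancy. Equation (10) has this form, but it counts the visible part and not the whole true system. BIC behaves quite differently. It charges at least $\frac p2\ln n$ per state, while the log likelihood ratio against white noise is at most $\frac q2\|X\|_{op}^2=O_p(n)$. Over a bounded range of orders, it selects no hidden state whp.

Second, we examine how dynamics change what can be detected. In S3, principal component analysis needs a state direction with variance $\sigma^2>\sqrt\gamma$ [4], [5]. A scalar system with coefficient $a$ has

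$$\kappa=\sigma^4\,\frac{1+a^2}{1-a^2},$$

so persistence lowers the threshold. Coupling has a larger effect. Take

$$A=\begin{pmatrix}0&0\\a&0\end{pmatrix},\qquad Q=\mathrm{diag}(\sigma^2,\tau^2),\qquad0<\tau^4<\gamma<\sigma^4.$$

Then $r=1$ for $a=0$. For every $a\ne0$, there is a single component of strength at least $\sigma^4$, so $r=2$ however small $a$ and $\tau$ are. The detected state serves as a partly observed input to the weak one. In this sense, passive identification gains the power of an active experiment.

Third, we consider the spurious hidden states discussed in [2]. The proof of Theorem 3 shows that the posterior mass of $\mathcal U\mathcal C$ is bounded away from zero in probability. On this set, the redundant states are coupled to the visible ones only at order $n^{-1/4}$, but they keep process noise of constant size. The posterior of an oversized model therefore does not switch them off, and the order should be selected before its states are interpreted.

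Last, we state the limits of the analysis. It does not cover a strength exactly equal to $\gamma$, a true model with rank-deficient $C^*$ or $Q^*$, or an unknown observation covariance. It does not address the learning coefficient at fixed $p$. The common term $\ln p_{\theta^*}$ is not evaluated, since it has no effect on order selection.

## 6. Conclusions

This paper determined what can be identified in a nondegenerate, noncritical Gaussian LDS when the number of outputs is proportional to the sample size. The visible part can be estimated efficiently at the parametric rate, and the remaining states cannot be reliably detected. Under Assumption 2 and for sufficiently long sequences, each state beyond the visible dimension $r$ costs $\frac14(2r+\iota)\ln n$ in log marginal likelihood, up to a remainder bounded in probability. Whenever this coefficient is positive, the marginal likelihood attains the limit of order identification. The critical case and unknown observation noise remain for future study.

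## References

[1] S. Watanabe, Algebraic Geometry and Statistical Learning Theory, Cambridge University Press, 2009.

[2] T. Naito and K. Yamazaki, "Asymptotic marginal likelihood on linear dynamical systems," IEICE Trans. Inf. & Syst., vol.E97-D, no.4, 2014. DOI: 10.1587/transinf.E97.D.884.

[3] M. Drton, A. McCormack, and D. Windisch, "Asymptotics for model selection in probabilistic principal component analysis," arXiv:2608.23513, 2026.

[4] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," Ann. Probab., vol.33, pp.1643–1697, 2005.

[5] F. Benaych-Georges and R.R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," J. Multivariate Anal., vol.111, pp.120–135, 2012.

[6] A. Onatski, M.J. Moreira, and M. Hallin, "Signal detection in high dimension: The multispiked case," Ann. Statist., vol.42, pp.225–254, 2014.

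[7] Z. Li, Q. Wang, and J. Yao, "Identifying the number of factors from singular values of a large sample auto-covariance matrix," Ann. Statist., vol.45, pp.257–288, 2017.

[8] D. Tieplova and P. Loubaton, "On the largest singular values of certain large random matrices with application to the estimation of the minimal dimension of the state-space representations of high-dimensional time series," arXiv:2110.11627, 2021.

[9] G. Reeves, "Information-theoretic limits for the matrix tensor product," IEEE J. Sel. Areas Inf. Theory, vol.1, pp.777–798, 2020.

[10] R. Rossetti and G. Reeves, "Approximate message passing for the matrix tensor product model," arXiv:2306.15580, 2023.

[11] Y. Zhang and M. Mondelli, "Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods," Proc. NeurIPS, 2024.

[12] A. Perry, A.S. Wein, A.S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," Ann. Statist., vol.46, pp.2416–2451, 2018.

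[13] M. Talagrand, Spin Glasses: A Challenge for Mathematicians, Springer, 2003.

[14] A. Saade, F. Krzakala, and L. Zdeborová, "Spectral clustering of graphs with the Bethe Hessian," Proc. NIPS, 2014.

[15] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," Proc. NeurIPS, 2018.

[16] B.L. Ho and R.E. Kalman, "Effective construction of linear state-variable models from input/output functions," Regelungstechnik, vol.14, pp.545–548, 1966.

[17] M. Fliess, "Matrices de Hankel," J. Math. Pures Appl., vol.53, pp.197–222, 1974.

[18] L. Schwartz, "On Bayes procedures," Z. Wahrsch. Verw. Gebiete, vol.4, pp.10–26, 1965.

[19] D.E. Evans and R. Høegh-Krohn, "Spectral properties of positive maps on C*-algebras," J. London Math. Soc., vol.17, pp.345–355, 1978.

[20] M.L. Eaton, Group Invariance Applications in Statistics, Institute of Mathematical Statistics, 1989.

[21] A.S. Bandeira, M.T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," Invent. Math., vol.234, pp.419–487, 2023.

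[22] F. Lehner, "Computing norms of free operators with matrix coefficients," Amer. J. Math., vol.121, pp.453–486, 1999.

[23] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," Electron. Commun. Probab., vol.18, no.82, 2013.
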